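# On the time needed for correct concept learning in description logics

Claude

*Autonomous unpublished manuscript*

**Abstract** Boolean formulas of length $n$ can be PAC learned in time $2^{n^{1/2+o(1)}}$, far faster than by trying all of them. We determine how much of this saving survives in description logics. Fix a finite signature with at least one concept name and one role name, and a logic that extends $\mathcal{ALC}$ with any of $I$ (inverse roles), $Q_k$ (qualified number restrictions up to a constant $k$) and Self (local reflexivity). We prove that, without $I$ and Self, every concept of length $n$ can be learned exactly from interpretation and equivalence queries in time $2^{O(n/\log n)}$, up to a factor polynomial in the size of the counterexamples. The hypotheses are concepts with shared subconcepts. We also prove matching lower bounds, assuming that some pseudorandom function computed by uniform formulas of logarithmic depth is exponentially secure. Under this assumption, the exponent $n/\log n$ is optimal. With $I$ or Self, or without interpretation queries, the optimal exponent is $n$, that of exhaustive search. The same bounds hold for PAC learning.

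**Keywords** Concept learning · Description logics · Exact learning · PAC learning · Subexponential algorithms

## 1 Introduction

Propositional formulas are believed not to be learnable in polynomial time, but they can be learned much faster than by enumeration. In this paper, we ask whether the same is true of concepts in description logics (DLs).

Divroodi, Ha, Nguyen and Nguyen [14] showed that correct learning is possible in the DLs that extend $\mathcal{ALC}$ with any of $I$, $Q_k$ and Self. Their learner uses a universal interpretation, whose size is nonelementary in the modal depth of the target. They also introduced *interpretation queries*, which return the extension of the target in an interpretation chosen by the learner, and they left PAC and probably exact learning with queries for future work. We study the cost of learning in these logics in three settings:

- *Exact learning.* The learner asks interpretation and equivalence queries, and must find a concept equivalent to the target.
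- *PAC learning with queries.* The learner receives random labeled examples, asks interpretation queries, and must find a hypothesis with small error.
- *PAC learning without queries.* The learner receives only random labeled examples.

Over a fixed signature, exhaustive search learns a target of length $n$ in time $2^{O(n)}$ in each setting. The question is whether any learner does substantially better.

### 1.1 Related work on learnability in traditional machine learning

The PAC model is due to Valiant [26] and the exact model to Angluin [3]. The probably exact (PExact) model of Bshouty et al. [9] lies between them.

Angluin [2] gave a polynomial-time query algorithm for finite automata, and Rivest and Schapire [24] refined its treatment of counterexamples. Sakakibara [25] and Drewes and Högberg [15] extended the algorithm to tree automata. Marušić and Worrell [22] studied query learning on trees with shared subtrees.

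Pseudorandom functions [19] cannot be learned efficiently, even with membership queries. Boolean formulas are not learnable in polynomial time under cryptographic assumptions [20], and membership queries do not change this [4]. On the other hand, the work of Ambainis et al. [1] implies that formulas of length $n$ over polynomially many variables are PAC learnable in time $2^{n^{1/2+o(1)}}$.

### 1.2 Related work on concept learning in description logics

Polynomial-time query learners are known for several DLs without full negation. These include variants of CLASSIC [13,16] and $\mathcal{ELI}$ [10]. Ten Cate et al. [12] investigated which fragments of $\mathcal{ALCQI}$ allow a concept to be characterized by finitely many examples.

For expressive DLs, a prominent method with generalization guarantees is *bounded fitting*, which searches for a shortest concept consistent with the examples. Ten Cate et al. [11] proposed it for $\mathcal{EL}$, and Funk et al. developed it for $\mathcal{ALC}$ [17] and its extensions [18]. It needs few examples, but its search space is exponential in $n$.

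Cryptographic hardness of learning $\mathcal{ALC}$ is inherited from Boolean formulas [17]; see also the survey [5]. By the result of [1], this route cannot give a lower bound beyond $2^{n^{1/2+o(1)}}$. We know of no earlier stronger lower bound for unrestricted hypotheses, and of no earlier learner for all of $\mathcal{ALC}$ that runs in time $2^{o(n)}$.

### 1.3 Our contributions

We close this gap for all the logics of [14], over every fixed finite signature with at least one concept name and one role name. The table gives the time needed, up to factors polynomial in the size of the examples.

| Logic | Exact learning, or PAC learning with queries | PAC learning without queries |
|---|---|---|
| $\mathcal{ALC}$, with or without $Q_k$ | $2^{\Theta(n/\log n)}$ | $2^{\Theta(n)}$ |
| any of the logics with $I$ or Self | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Here $n$ is the length of the target written without sharing. The upper bounds are unconditional, and their hypotheses are concepts of the same logic with shared subconcepts. The lower bounds exclude every exponent of smaller order and allow any hypotheses that can be evaluated in polynomial time. They assume an exponentially secure pseudorandom function of logarithmic depth (Assumption 6.1).

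Thus, queries make it possible to beat exhaustive search for full $\mathcal{ALC}$. Under the assumption, inverse roles or local reflexivity remove this possibility, and no learner then improves on bounded fitting by more than a constant factor in the exponent.

The algorithm rests on the fact that only $O(n/\log n)$ different restrictions occur at any one nesting level of a concept. The counting argument is the one used by Lempel and Ziv [21] for distinct phrases of a word. We combine it with the method of [2,15,24,25], applied separately at each level.

For the lower bounds, we put the key of a pseudorandom function in the concept and its formula in the examples, in the spirit of the reductions of Pitt and Warmuth [23]. As in [4], the concept rejects malformed inputs. The main difficulty is to perform this check with a concept that is not much longer than the key. With $I$ or Self, we achieve linear length by a device related to the spy points of hybrid logic [6].

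### 1.4 The structure of this paper

Section 2 fixes the logics and the learning models. Section 3 introduces the width of a concept, and Sect. 4 presents the learning algorithm. Section 5 encodes keyed functions by short concepts. Section 6 derives the classification, and Sect. 7 concludes.

## 2 Notation and semantics of description logics

Throughout, $\Sigma$ is a fixed finite signature, with a nonempty set $\Sigma_C$ of concept names and a nonempty set $\Sigma_R$ of role names. We also fix $k\ge1$ and a set of features $\Phi\subseteq\{I,Q_k,\mathsf{Self}\}$.

The *roles* of $\mathcal L_{\Sigma,\Phi}$ are the role names $r$ and, if $I\in\Phi$, their inverses $r^-$. Its *concepts* are built from $\top$, $\bot$ and concept names with $\neg$, $\sqcap$, $\sqcup$, $\exists\rho.C$ and $\forall\rho.C$, where $\rho$ is a role. If $Q_k\in\Phi$, then ${\ge}h\,\rho.C$ and ${<}h\,\rho.C$ are allowed for $h\le k$. If $\mathsf{Self}\in\Phi$, then $\exists r.\mathsf{Self}$ is allowed.

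An *interpretation* $\mathcal I$ has a nonempty domain, and assigns a subset $A^{\mathcal I}$ to each concept name and a binary relation $r^{\mathcal I}$ to each role name. The role $r^-$ denotes the converse relation. Boolean constructors have their usual meaning. An element satisfies $\exists\rho.C$, $\forall\rho.C$, ${\ge}h\,\rho.C$ or ${<}h\,\rho.C$ if, respectively, some, all, at least $h$, or fewer than $h$ of its $\rho$-successors satisfy $C$. It satisfies $\exists r.\mathsf{Self}$ if it has an $r$-loop. The set of elements satisfying $C$ is $C^{\mathcal I}$.

Two concepts are *equivalent* if they have the same extension in every interpretation. These logics have the finite model property, so inequivalent concepts differ in some finite interpretation.

The *length* $|C|$ is the number of nodes in the syntax tree of $C$. There are $2^{O(n)}$ concepts of length at most $n$. We write $C\to D$ for $\neg C\sqcup D$, and an exponent on an operator denotes repetition, as in $(\forall r.)^iC$.

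An *example* is a pair $(\mathcal I,x)$ of a finite interpretation and one of its elements. It is *positive* for $C$ if $x\in C^{\mathcal I}$. Its *size* is the number of elements and facts of $\mathcal I$. For a target $C$, we use two types of queries.

- *Interpretation.* The learner writes down a finite interpretation $\mathcal I$ and receives $C^{\mathcal I}$.
- *Equivalence.* The learner writes down a hypothesis. It is told that the hypothesis is equivalent to $C$, or it receives an example on which they disagree.

An interpretation query amounts to one membership query for each element, so all our results also hold for membership queries.

A logic is *exactly learnable in time $t(n)$* if some deterministic algorithm using these queries finds a hypothesis equivalent to each target $C$, and at every moment has made at most $t(|C|)\cdot\mathrm{poly}(m)$ steps. Here $m$ is the largest size of a counterexample received so far.

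A logic is *PAC learnable in time $t(n)$* if some randomized algorithm does the following. It is given $n,m,\varepsilon,\delta$ and examples of size at most $m$, drawn independently from an unknown distribution and labeled by a target of length at most $n$. In time $t(n)\cdot\mathrm{poly}(m,1/\varepsilon,1/\delta)$, it outputs a hypothesis that, with probability at least $1-\delta$, has error at most $\varepsilon$.

Hypotheses must be evaluable on examples in polynomial time. Ours will be concepts stored as acyclic graphs, so that repeated subconcepts are written once.

The next lemma follows by answering equivalence queries with random samples.

**Lemma 2.1** (Angluin [3]) *Exact learnability in time $t(n)$, for nondecreasing $t$, implies PAC learnability with interpretation queries in time $t(n)^{O(1)}$. If the exact learner asks only equivalence queries, the PAC learner needs no queries.*

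## 3 The width of a concept

In this section and the next, $\Phi\subseteq\{Q_k\}$, and we take $k=1$ if $\Phi=\emptyset$. We express $\exists$, $\forall$ and $<$ through $\ge$ and $\neg$, which at most triples the length. A *restriction* is then a concept of the form ${\ge}h\,r.D$.

The *level* of an occurrence of a subconcept in $C$ is the number of restrictions that properly contain it. Let $M_i(C)$ be the set of restrictions that have an occurrence of level $i$. The *width* of $C$ is
$$w(C)=\max_i|M_i(C)|.$$

**Lemma 3.1** *If $|C|\le n$, then $w(C)=O(n/\log n)$.*

*Proof* Occurrences of restrictions at the same level are disjoint subtrees of the syntax tree. Hence the members of $M_i(C)$ have total length at most $n$.

In prefix notation, concepts are words over a fixed alphabet of some size $c\ge2$. Let $\ell=\lfloor\frac12\log_c n\rfloor$. At most $c^{\ell+1}\le c\sqrt n$ members of $M_i(C)$ have length at most $\ell$. At most $n/(\ell+1)\le 2n/\log_c n$ are longer. □

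A *term* consists of a set of concept names and a finite multiset of pairs $(r,t)$, where $r$ is a role name and $t$ is a term. It describes a finite tree, and $t\models C$ means that the root of this tree satisfies $C$. We use the following notation:

- $L\subseteq\Sigma_C$ also denotes the term with names $L$ and no children, and $0$ is this term for $L=\emptyset$;
- $r\cdot t$ is the term with no names and the single pair $(r,t)$;
- $t+t'$ is obtained by uniting the sets of names and adding the multisets.

A *context of level $i$* is a sequence $K=(u_0,r_1,u_1,\dots,r_i,u_i)$ of terms and role names. It acts on terms by
$$K[t]=u_0+r_1\cdot\bigl(u_1+\dots+r_i\cdot(u_i+t)\bigr).$$
The *trivial context* is $(0)$. A context $K$ *separates* $t$ and $t'$ if exactly one of $K[t]$ and $K[t']$ satisfies the target $C$.

The *$i$-profile* of a term records its set of names and, for each ${\ge}h\,r.D$ in $M_i(C)$, the number of its $r$-children satisfying $D$, capped at $k$. The number of $i$-profiles is at most
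$$N=2^{|\Sigma_C|}(k+1)^{w(C)}.$$

**Lemma 3.2** *No context of level $i$ separates two terms with the same $i$-profile.*

*Proof* The $i$-profile of $u+t$ is determined by those of $u$ and $t$.

A subconcept occurring at level $i$ is a Boolean combination of concept names and members of $M_i(C)$. Its truth at $t$ is therefore determined by the $i$-profile of $t$. For $i>0$, this applies to $D$ whenever ${\ge}h\,r.D\in M_{i-1}(C)$. Hence the $i$-profile of $t$ determines the $(i-1)$-profile of $r\cdot t$.

Applying these two facts along $K$, we see that the $i$-profile of $t$ determines the $0$-profile of $K[t]$. The latter determines whether $K[t]\models C$. □

*Example 3.3* The concept $(\exists r.)^nA$ has width 1. Consider $r$-paths with elements numbered $0,\dots,n$. If two such paths differ on $A$ at element $j$, then a context of level $n-j$ separates them. A deterministic bottom-up tree automaton for this concept thus needs at least $2^{n+1}$ states. This is why the algorithm below keeps the levels apart. □

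## 4 A concept learning algorithm

Terms are stored with shared subterms. To find out whether $t\models C$, the learner builds an interpretation with $k$ copies of each subterm $s$ of $t$. Each copy has the names of $s$. If $(r,s')$ occurs $a$ times in $s$, each copy of $s$ has $r$-edges to $\min(a,k)$ copies of $s'$. By induction on concepts, each copy satisfies the same concepts of $\mathcal L_{\Sigma,\Phi}$ as $s$. One interpretation query, of size polynomial in the stored size of $t$, therefore gives the answer.

The algorithm has a depth parameter $d$, initially 1. For each $i<d$, it keeps a set $E_i$ of contexts of level $i$ and a set $T_i$ of terms. The *row* of a term $t$ at level $i$ records whether $K[t]\models C$, for each $K\in E_i$. We write $L(y)$ for the set of concept names true at an element $y$.

1. *Initialize.* Let $T_d=\{0\}$, and let $E_0$ consist of the trivial context. All the other sets are empty.

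2. *Close.* Process $i=d-1,\dots,0$ in this order. The *candidates* at level $i$ are the terms $L\subseteq\Sigma_C$ and the terms $t+r\cdot t'$ with $t\in T_i$, $r\in\Sigma_R$ and $t'\in T_{i+1}$. While some candidate has a row that no member of $T_i$ has, add it to $T_i$. Afterwards, let $\mathrm{rep}_i(c)$ be the member of $T_i$ with the same row as the candidate $c$.

3. *Form a hypothesis.* For an element $y$ of any interpretation, let $h_d(y)=0$. For $i<d$, list the terms $r\cdot t'$ with $t'\in T_{i+1}$ in a fixed order. Repeat each of them
$$\min\bigl(k,\ \#\{y' : r(y,y')\text{ and }h_{i+1}(y')=t'\}\bigr)$$
times, obtaining a list $e_1,\dots,e_p$. Define
$$c_0=L(y),\qquad t_j=\mathrm{rep}_i(c_j),\qquad c_{j+1}=t_j+e_{j+1},\qquad h_i(y)=t_p. \tag{1}$$
The hypothesis $H$ holds at $y$ iff $h_0(y)\models C$. This is known from the row of $h_0(y)$.

4. *Ask an equivalence query.* If $H$ is equivalent to $C$, return it. Otherwise, let $(\mathcal I,x)$ be the counterexample. For the elements $y$ of $\mathcal I$, define
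$$U_d(y)=0,\qquad U_i(y)=L(y)+\sum_{r}\ \sum_{y':\,r(y,y')}r\cdot U_{i+1}(y').$$
If the truth of $C$ at $U_0(x)$ differs from its truth at $x$, increase $d$ by one and go to step 1.

5. *Refine.* Find a level $i$ and a context as in Lemma 4.2 below. Add the context to $E_i$ and go to step 2.

The members of $T_i$ always have pairwise different rows. By Lemma 3.2, $|T_i|\le N$.

**Lemma 4.1** *The hypothesis $H$ is defined by a concept of $\mathcal L_{\Sigma,\Phi}$ that can be constructed, with shared subconcepts, in time polynomial in $d$ and $N$.*

*Proof* We construct concepts $H_{i,t}$ expressing $h_i(y)=t$, starting with $H_{d,0}=\top$. Let $i<d$, and let $(r_1,t'_1),\dots,(r_b,t'_b)$ list $\Sigma_R\times T_{i+1}$ in the order of step 3.

For $0\le a\le k$, let $Z_{j,a}$ say that the number of $r_j$-successors satisfying $H_{i+1,t'_j}$, capped at $k$, equals $a$. This needs only numbers up to $k$, and only $\exists$ when $k=1$.

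For $t\in T_i$, let $G_{0,t}$ be a Boolean combination of concept names saying that $\mathrm{rep}_i(L(y))=t$. Let $G_{j,t}$ be the union of the concepts $G_{j-1,s}\sqcap Z_{j,a}$, over those $s$ and $a$ for which $a$ applications of the map $u\mapsto\mathrm{rep}_i(u+r_j\cdot t'_j)$ lead from $s$ to $t$. By (1), we can take $H_{i,t}=G_{b,t}$.

Finally, $H$ is the union of the $H_{0,t}$ with $t\models C$. The construction uses $O(dN^2)$ nodes. □

**Lemma 4.2** *In step 5, one can find a level $i<d$, a candidate $c$ at that level, and a context of level $i$ that separates $c$ from $\mathrm{rep}_i(c)$. This takes $O(dm)$ queries.*

*Proof* The test in step 4 was passed, and $H$ is wrong at $x$. Hence the trivial context separates $U_0(x)$ from $h_0(x)$.

Suppose we have a context $K$ of level $i$ that separates $U_i(y)$ from $h_i(y)$. Then $i<d$, because $U_d(y)=h_d(y)$. In $U_i(y)$, replace the summands $r\cdot U_{i+1}(y')$ by $r\cdot h_{i+1}(y')$, one at a time, and query each result in the context $K$.

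If some replacement changes the answer, let $v$ be the sum of $L(y)$ and the other summands at that moment. Then $t\mapsto K[v+r\cdot t]$ is a context of level $i+1$ that separates $U_{i+1}(y')$ from $h_{i+1}(y')$. We continue with this context. This happens fewer than $d$ times.

Eventually, no replacement changes the answer. Reducing all multiplicities above $k$ to $k$ preserves the $i$-profile, so it does not change the answer either. In the notation of (1), $K$ therefore separates $L(y)+e_1+\dots+e_p$ from $t_p$.

Put $v_j=e_{j+1}+\dots+e_p$. The two separated terms are $c_0+v_0$ and $t_p+v_p$. Moreover, $t_j+v_j=c_{j+1}+v_{j+1}$ for $j<p$. Hence $K$ separates $c_j+v_j$ from $t_j+v_j$ for some $j$, and $t\mapsto K[t+v_j]$ is the required context for $c=c_j$.

Each level takes $O(m)$ queries, since $y$ has at most $m$ outgoing edges. □

**Theorem 4.3** *Let $\Sigma$ and $k$ be fixed and $\Phi\subseteq\{Q_k\}$. For every target $C$ of $\mathcal L_{\Sigma,\Phi}$, the algorithm returns an equivalent concept with shared subconcepts, in time polynomial in $|C|$, $2^{w(C)}$ and $m$. In particular, $\mathcal L_{\Sigma,\Phi}$ is exactly learnable in time $2^{O(n/\log n)}$.*

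*Proof* The algorithm returns only a concept accepted by the equivalence oracle. It remains to bound its work. Let $n=|C|$.

If $d$ exceeds the nesting depth of restrictions in $C$, then $C$ cannot distinguish $x$ from its truncated unraveling $U_0(x)$. The test in step 4 is then always passed, so $d\le n$ throughout.

After step 5, the new context separates $c$ from its former representative. The old contexts separate $c$ from all the other members of $T_i$. Thus $T_i$ grows in the next execution of step 2. There are consequently at most $dN+1$ equivalence queries for each $d$, and at most $dN+1$ stored contexts.

Each member of $T_i$ has at most $N$ children, since it is childless or extends an earlier member by one child. Each term in a context built in Lemma 4.2 has at most $m$ children. All these children are members of some $T_j$ or terms $U_j(y)$ of one counterexample. Every queried term therefore has $O(d(N+m))$ distinct subterms, each with $O(N+m)$ children.

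Together with Lemma 4.1, this bounds the time used at every moment by a polynomial in $n$, $N$ and $m$. The last assertion follows from Lemma 3.1. □

## 5 Encoding keyed functions by short concepts

We consider families of functions $f_\lambda(\kappa,x)\in\{0,1\}$ with a *key* $\kappa\in\{0,1\}^\lambda$ and an *input* $x\in\{0,1\}^\lambda$. The *literals* are numbered from 1 to $q=4\lambda+2$ in the order
$$x_1,\dots,x_\lambda,\quad\neg x_1,\dots,\neg x_\lambda,\quad\kappa_1,\dots,\kappa_\lambda,\quad\neg\kappa_1,\dots,\neg\kappa_\lambda,\quad0,\quad1.$$

We call the family *explicit* if, for each $\lambda$, there are a positive integer $D=O(\log\lambda)$ and a map $\iota:\{0,1\}^D\to\{1,\dots,q\}$ such that:

- $f_\lambda$ is computed by the complete binary tree of NOR gates of depth $D$ in which the leaf with address $a$ carries literal number $\iota(a)$;
- $\iota$ is computed, in binary, by a Boolean circuit of size $(\log\lambda)^{O(1)}$ that can be constructed in time $\lambda^{O(1)}$.

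This covers uniform $\mathrm{NC}^1$, that is, alternating logarithmic time. A machine of that kind can be normalized to make strictly alternating binary choices and to read one input bit at the end. The map $\iota$ simulates it along a sequence of choices, and two layers of NOR gates form an AND of ORs.

This section proves the following theorem, which needs no cryptographic assumption.

**Theorem 5.1** *Let $(f_\lambda)$ be explicit. In each of the following cases there are concepts $C_\kappa$, and examples $e_x$ computable from $x$ in polynomial time, such that $e_x$ is positive for $C_\kappa$ iff $f_\lambda(\kappa,x)=1$:*

1. *$C_\kappa$ belongs to $\mathcal{ALC}$ and has length $O(\lambda\log\lambda)$;*
2. *$C_\kappa$ belongs to $\mathcal{ALC}$ with Self and has length $O(\lambda)$;*
3. *$C_\kappa$ belongs to $\mathcal{ALC}$ with $I$ and has length $O(\lambda)$;*
4. *$C_\kappa$ belongs to $\mathcal{ALC}$ and has length $O(\lambda)$.*

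*In cases 1–3, there is also an algorithm that, given $1^\lambda$, any finite interpretation $\mathcal I$ and an oracle for $f_\lambda(\kappa,\cdot)$, computes $C_\kappa^{\mathcal I}$ in polynomial time. The concepts use only one concept name $A$ and one role name $r$.*

### 5.1 Links and attributes

Consider the four words
$$\pi_0=0110000,\qquad\pi_1=0111000,\qquad\pi_2=0111100,\qquad\pi_3=0111110.$$
A *link of kind $i$* from $u$ to $v$ is an $r$-path $u,c_1,\dots,c_7,v$ on which the truth values of $A$ at $c_1,\dots,c_7$ spell $\pi_i$. In any interpretation, let $S_i(u,v)$ mean that such a link exists.

Nesting eight universal restrictions gives a concept $[S_i]X$ saying that all $S_i$-successors satisfy $X$. It has length $|X|+O(1)$. With inverse roles, the same is possible for $S_i^{-1}$. We write $\langle S_i\rangle X$ for $\neg[S_i]\neg X$.

For a binary word $b_1\dots b_j$, we call $\langle S_{b_1}\rangle\cdots\langle S_{b_j}\rangle A$ an *attribute*. Attributes will serve as additional concept names. We choose pairwise different attributes as follows:

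- $A$ itself and $M=\langle S_0\rangle A$, which have constant length;
- $X_1,\dots,X_\lambda$ for an input, and $P_1,\dots,P_D$ for an address;
- $J_1,\dots,J_\ell$ for a binary number, where $\ell=\lceil\log_2(q+1)\rceil$;
- one attribute for each gate of the circuit for $\iota$.

All of them can be chosen with length $O(\log\lambda)$. We write $J(v)$ for the number stored at an element $v$.

We use three *modes*. In the *plain* and *self* modes, let $R=S_2$. In the *inverse* mode, let $R(u,v)$ mean that $S_2(u,c)$ and $S_3(v,c)$ for some $c$. In each mode, $\Box X$ says that all $R$-successors satisfy $X$, and $\Diamond X=\neg\Box\neg X$. Both have length $|X|+O(1)$. Only the inverse mode needs inverse roles.

A *plan* is a finite rooted tree in which each node has truth values for the chosen attributes, with $A$ false at the root. Its *realization* is the following interpretation, in which every added link has seven fresh inner elements.

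- Each node $u$ is made the root of a private complete binary tree, deep enough for all the chosen attributes. Its elements are $u_w$ for binary words $w$, with $u$ corresponding to the empty word. There is a link of kind $b$ from $u_w$ to $u_{wb}$. The element $u_w$ is in $A$ iff the plan makes the attribute for $w$ true at $u$.
- In the plain and self modes, each edge $(u,v)$ of the plan becomes a link of kind 2. In the inverse mode, it becomes a link of kind 2 from $u$ and a link of kind 3 from $v$, both ending in the same fresh element outside $A$.
- In the self mode, the root receives an $r$-loop.

**Lemma 5.2** *In the realization of a plan, $R$ is exactly the edge relation of the plan, and the attributes have the prescribed values at its nodes.*

*Proof* Every $\pi_i$ starts and ends with 0, and the only possible loop is at an element outside $A$. Hence two consecutive $A$-elements of an $r$-path are inner elements of the same added link.

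A path spelling $\pi_i$ contains a maximal run of $i+2$ elements of $A$. This must be the run of an added link of kind $i$. Inner elements have one predecessor and one successor, so the path is that link. Thus $S_i$ consists exactly of the added links of kind $i$, and both assertions follow. □

### 5.2 Evaluating the formula

Let $\mathit{Ok}_D$ say that the gate attributes describe the computation of the circuit for $\iota$ on $P_1,\dots,P_D$, and that $J$ is its output. This takes one Boolean condition on a constant number of attributes for each gate and output bit. For $i<D$, let
$$\mathit{Ok}_i=\Box\mathit{Ok}_{i+1}\sqcap\Diamond P_{i+1}\sqcap\Diamond\neg P_{i+1}\sqcap\mathop{\sqcap}_{j\le i}\bigl((P_j\to\Box P_j)\sqcap(\neg P_j\to\Box\neg P_j)\bigr).$$
The concept $\mathit{Ok}_0$ has length $(\log\lambda)^{O(1)}$ and does not depend on $\kappa$. For a concept $Y$, put
$$\mathit{Val}(Y)=(\neg\Diamond)^DY.$$

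**Lemma 5.3** *Let $y$ satisfy $\mathit{Ok}_0$ in an arbitrary interpretation. Suppose that every $v$ with $R^D(y,v)$ satisfies $Y$ iff literal number $J(v)$ is true for $(\kappa,x)$. Then $y$ satisfies $\mathit{Val}(Y)$ iff $f_\lambda(\kappa,x)=1$.*

*Proof* Every $v$ with $R^i(y,v)$ satisfies $\mathit{Ok}_i$. We show, for $i=D,\dots,0$, that such a $v$ satisfies $(\neg\Diamond)^{D-i}Y$ iff the node of the NOR tree with address $P_1(v)\dots P_i(v)$ has value 1.

For $i=D$, this is the hypothesis, because $J(v)=\iota(P_1(v)\dots P_D(v))$. For $i<D$, the $R$-successors of $v$ extend its address by one bit, and both extensions occur. By induction, $\neg\Diamond$ computes the NOR of the values at these two addresses. □

The *basic plan* is the complete binary tree of depth $D$. A node with address $a_1\dots a_i$ has $P_j=a_j$ for $j\le i$. A leaf with address $a$ also stores the gate values for $a$ and the number $J=\iota(a)$. All other attributes are false. In its realization, the root satisfies $\mathit{Ok}_0$.

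A learner may submit an interpretation in which different leaves hold different inputs. The remaining task is to make the concept reject such interpretations.

*Proof of Theorem 5.1, case 1* Use the plain mode, and let
$$\mathit{Copy}=\mathop{\sqcap}_{j\le\lambda}\bigl((X_j\to\Box^DX_j)\sqcap(\neg X_j\to\Box^D\neg X_j)\bigr).$$

Let $Y_\kappa$ be a complete decision tree on $J_1,\dots,J_\ell$, with each inner node written as $(J_b\sqcap\cdots)\sqcup(\neg J_b\sqcap\cdots)$. At the leaf for the number of the literal $x_j$ or $\neg x_j$, place $X_j$ or $\neg X_j$, respectively. At the leaf for any other literal, place its value under $\kappa$, as $\top$ or $\bot$. Unused leaves carry $\bot$. Define
$$C_\kappa=\mathit{Ok}_0\sqcap\mathit{Copy}\sqcap\mathit{Val}(Y_\kappa).$$
Both $\mathit{Copy}$ and $Y_\kappa$ consist of $O(\lambda)$ pieces of length $O(\log\lambda)$. Hence $|C_\kappa|=O(\lambda\log\lambda)$.

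The first two conjuncts can be evaluated without $\kappa$. Suppose that $y$ satisfies them, and let $x$ be the word stored in $X_1,\dots,X_\lambda$ at $y$. By $\mathit{Copy}$, every $v$ with $R^D(y,v)$ stores the same word. By Lemma 5.3, $y$ satisfies $C_\kappa$ iff $f_\lambda(\kappa,x)=1$. Thus one oracle call for each element suffices to compute $C_\kappa^{\mathcal I}$.

For $e_x$, store $x$ at every node of the basic plan, and take the realization with its root. It has polynomial size because $D=O(\log\lambda)$. □

### 5.3 Saving the logarithmic factor

The concept $\mathit{Copy}$ spends $\Theta(\log\lambda)$ symbols on each input bit. With $I$ or Self, one occurrence of a subconcept can be applied at many distances from the root. A single test can then check all the bits.

**Lemma 5.4** *In the self and inverse modes, for every $T\ge1$ and every concept $X$, there is a concept $\mathit{All}_T(X)$ of length $|X|+O(T)$ with the following properties.*

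1. *In any interpretation, if $z$ satisfies $\mathit{All}_T(X)$, $1\le t\le T$ and $R^t(z,v)$, then $v$ satisfies $X$.*
2. *In the realization of a plan, if all nodes of the plan other than the root satisfy $X$, then the root satisfies $\mathit{All}_T(X)$.*

*Proof* In the self mode, let
$$\mathit{All}_T(X)=\exists r.\mathsf{Self}\sqcap(\forall r.)^{8(T-1)}\Box X,$$
and let $G$ be the relation given by eight $r$-steps. In the inverse mode, let
$$\mathit{All}_T(X)=\bigl((\forall r.)^8(\forall r^-.)^8\bigr)^{T-1}\Box X,$$
and let $G$ be given by eight $r$-steps followed by eight $r^-$-steps. In both modes, $R\subseteq G$.

Under the hypotheses of the first assertion, $G(z,z)$ holds. In the self mode, this follows from the loop. In the inverse mode, $z$ has an $R$-successor, so one can follow a link from $z$ and return along it. Now take $T-t$ steps of $G$ from $z$ to itself, and then the first $t-1$ steps of an $R$-path to $v$. The element reached satisfies $\Box X$, so $v$ satisfies $X$.

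For the second assertion, Lemma 5.2 shows that $\Box X$ holds at every element of the realization. In the self mode, the root also has the required loop. □

*Proof of Theorem 5.1, cases 2 and 3* Use the self mode for case 2 and the inverse mode for case 3.

*The concept.* The input will be written periodically along all paths. This is enforced by
$$\mathit{Per}=(A\to\Box^\lambda A)\sqcap(\neg A\to\Box^\lambda\neg A).$$

A leaf will point to a literal by the length of a path below it. Let $\mathit{Count}$ express the following conditions at an element $v$:

- $M$ holds iff $J(v)=1$, and in that case $v$ has no $R$-successor;
- if $J(v)\ge2$, then $v$ has an $R$-successor, and every $R$-successor stores the number $J(v)-1$.

Subtracting one flips a bit exactly when all the lower bits are zero. The last requirement can therefore be written bit by bit, and $\mathit{Count}$ has length $(\log\lambda)^{O(1)}$.

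Let $Z_j=A$ for $j\le\lambda$, and $Z_j=\neg A$ for $\lambda<j\le2\lambda$. For $2\lambda<j\le q$, let $Z_j$ be $\top$ or $\bot$ according to the value of literal number $j$ under $\kappa$. Define
$$\mathit{Read}_{q+1}=\bot,\qquad\mathit{Read}_j=(M\sqcap Z_j)\sqcup\Diamond\mathit{Read}_{j+1}.$$
With $T=\lambda+D+q$, put
$$C_\kappa=\mathit{All}_T(\mathit{Per}\sqcap\mathit{Count})\ \sqcap\ \Box^\lambda\mathit{Ok}_0\ \sqcap\ \Diamond^\lambda\mathit{Val}(\mathit{Read}_1).\tag{2}$$
Since $A$ and $M$ have constant length, $|C_\kappa|=O(\lambda)$.

*Arbitrary interpretations.* The first two conjuncts of (2) do not depend on $\kappa$. Suppose that $z$ satisfies them. Let $z,u_1,\dots,u_\lambda$ be an $R$-path, and put $y=u_\lambda$. Define $x\in\{0,1\}^\lambda$ by
$$x_j=1\iff u_i\text{ satisfies }A,\qquad\text{where }1\le i\le\lambda\text{ and }i\equiv D+j-1\pmod\lambda.\tag{3}$$
We claim that $y$ satisfies $\mathit{Val}(\mathit{Read}_1)$ iff $f_\lambda(\kappa,x)=1$.

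Let $R^D(y,v)$ and $j=J(v)$. Since $v$ satisfies $\mathit{Ok}_D$, we have $1\le j\le q$. By Lemma 5.4, $\mathit{Count}$ holds at $v$ and at all elements up to $q$ steps below it. Hence some element is reached from $v$ in $j-1$ steps, and all such elements satisfy $M$. No element reached in fewer steps satisfies $M$, and no $R$-path from $v$ is longer. Thus $v$ satisfies $\mathit{Read}_1$ iff some element $v'$ reached in $j-1$ steps satisfies $Z_j$.

If $j>2\lambda$, this is the value of literal number $j$ by definition. Otherwise, extend the path $z,u_1,\dots,u_\lambda$ through $v$ to any such $v'$, which then has position $\lambda+D+j-1$. By Lemma 5.4, $\mathit{Per}$ holds at all positions of this path after $z$. So $v'$ agrees on $A$ with the element $u_i$ for which $i\equiv D+j-1\pmod\lambda$. By (3) and the choice of $Z_j$, the element $v'$ satisfies $Z_j$ iff literal number $j$ is true. Lemma 5.3 now proves the claim.

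To decide whether an element $z$ satisfies $C_\kappa$, first evaluate the first two conjuncts. If they hold, choose one path to each $y$ with $R^\lambda(z,y)$, read $x$ from it by (3), and call the oracle on $x$. By the claim, $z$ satisfies $C_\kappa$ iff some call returns 1. This takes polynomial time.

*The examples.* Given $x$, take a path $z,u_1,\dots,u_\lambda$ and identify $u_\lambda$ with the root of the basic plan. Below each leaf storing the number $j$, add a path of $j-1$ nodes storing $j-1,\dots,1$. Make $M$ true exactly where $J=1$. At distance $t\ge1$ from $z$, make $A$ true iff $x_j=1$ for the $j\in\{1,\dots,\lambda\}$ with $t\equiv D+j-1\pmod\lambda$. Attributes not otherwise specified are false.

Let $e_x$ be the realization of this plan, with the element $z$. It has polynomial size. All nodes other than $z$ satisfy $\mathit{Per}\sqcap\mathit{Count}$, and $u_\lambda$ satisfies $\mathit{Ok}_0$. By Lemmas 5.2 and 5.4, $z$ satisfies the first two conjuncts of (2). The word read by (3) is $x$, so $e_x$ is positive iff $f_\lambda(\kappa,x)=1$. □

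*Proof of Theorem 5.1, case 4* Realize the last plan in the plain mode, and take $C_\kappa=\Diamond^\lambda\mathit{Val}(\mathit{Read}_1)$. This is an $\mathcal{ALC}$ concept of length $O(\lambda)$. Its truth at $z$ depends only on $R$ and on the attributes at the nodes of the plan. By Lemma 5.2, these are the same as in cases 2 and 3. □

## 6 The complexity of concept learning in description logics

If $\mathrm P=\mathrm{NP}$, a shortest concept consistent with a sample can be found in polynomial time. All our logics are then PAC learnable in polynomial time by Occam's razor [7]. Lower bounds on PAC learning time therefore need a complexity assumption. We use the following one.

**Assumption 6.1** *There are an explicit family $(f_\lambda)$ and a constant $\gamma>0$ with the following property. No randomized oracle algorithm running in time $2^{\gamma\lambda}$ distinguishes, with advantage at least $1/4$ for all sufficiently large $\lambda$, the function $f_\lambda(\kappa,\cdot)$ with a uniformly random key from a uniformly random function $\{0,1\}^\lambda\to\{0,1\}$.*

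This is a conjecture, and it asks for more than the existence of one-way functions. It is in line with the proposals of Boneh et al. [8]. They conjecture exponential security for functions composed of a few linear maps modulo 2 and 3, including variants with keys of linear length.

**Theorem 6.2** *Fix a finite signature $\Sigma$ with at least one concept name and one role name, a constant $k$, and $\Phi\subseteq\{I,Q_k,\mathsf{Self}\}$. Let*
$$g(n)=\begin{cases}n/\log n&\text{if }\Phi\subseteq\{Q_k\},\\ n&\text{otherwise.}\end{cases}$$

1. *$\mathcal L_{\Sigma,\Phi}$ is exactly learnable, and PAC learnable with interpretation queries, in time $2^{O(g(n))}$. The hypotheses are concepts of $\mathcal L_{\Sigma,\Phi}$ with shared subconcepts.*
2. *Under Assumption 6.1, it is not learnable in time $2^{o(g(n))}$ in either sense, with any hypotheses evaluable in polynomial time.*
3. *It is exactly learnable from equivalence queries alone, and PAC learnable without queries, in time $2^{O(n)}$. Under Assumption 6.1, neither is possible in time $2^{o(n)}$.*

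*Proof* Submitting all concepts as equivalence queries, in order of length, takes time $2^{O(n)}$. Together with Theorem 4.3 and Lemma 2.1, this gives all the upper bounds.

By Lemma 2.1, it suffices to prove the lower bounds for PAC learning. For assertion 2, use case 1 of Theorem 5.1 if $\Phi\subseteq\{Q_k\}$, and case 2 or 3 otherwise. For assertion 3, use case 4. Let $n$ be the resulting bound on $|C_\kappa|$, and let $m=\lambda^{O(1)}$ bound the size of the examples $e_x$. In case 1 we have $n/\log n=O(\lambda)$, and in the other cases $n=O(\lambda)$. A learner contradicting the theorem would thus run on these targets in time $2^{o(\lambda)}$ for $\varepsilon=\delta=1/10$.

We build a distinguisher with an oracle $\varphi:\{0,1\}^\lambda\to\{0,1\}$.

- Run the learner. When it requests an example, choose $x$ uniformly and supply $e_x$ with the label $\varphi(x)$.
- Answer interpretation queries by the algorithm of Theorem 5.1 with the oracle $\varphi$. For assertion 3, there are no such queries.
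- When the learner returns a hypothesis, choose a new uniform $x$. Accept iff the hypothesis gives $e_x$ the label $\varphi(x)$.

We may assume that $\gamma$ is rational and less than 1. The distinguisher rejects if this procedure has not finished after $2^{\gamma\lambda/2}$ steps. For large $\lambda$, its time including the clock is at most $2^{\gamma\lambda}$.

Suppose that $\varphi=f_\lambda(\kappa,\cdot)$. All labels and answers are then correct for $C_\kappa$. The procedure takes $2^{o(\lambda)}$ steps, so it finishes for large $\lambda$. It accepts with probability at least $(9/10)^2=0.81$.

Suppose that $\varphi$ is uniformly random. The last $x$ has been submitted to the oracle earlier with probability at most $2^{-\lambda/2}$. Otherwise, $\varphi(x)$ is independent of the prediction. The distinguisher thus accepts with probability at most $1/2+2^{-\lambda/2}$.

The advantage exceeds $1/4$ for all large $\lambda$, contradicting Assumption 6.1. □

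Assertions 1 and 2 carry over to every model that lies between exact and PAC learning with queries, such as PExact learning with membership queries.

By assertion 3, and under its assumption, the algorithm of Sect. 4 cannot do without interpretation queries. It cannot do without equivalence queries either. This follows unconditionally from the standard adversary argument of [3].

**Proposition 6.3** *A deterministic learner that is given $n$, and identifies every $\mathcal{ALC}$ concept of length at most $n$ from interpretation queries alone, must in the worst case submit $2^{\Omega(n)}$ elements in total.*

*Proof* Let $A_1=A$ and $A_0=\neg A$. For binary words, define $W_\epsilon=\top$ for the empty word, and
$$W_{bw}=A_b\sqcap\exists r.\top\sqcap\forall r.W_w.$$
Choose $\lambda=\Omega(n)$ so that $|W_w|\le n$ whenever $|w|=\lambda$. Each of these concepts is satisfied at the start of a suitably labeled path. By induction on $\lambda$, no element satisfies two of them.

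Run the learner on the target $\bot$. If it submits fewer than $2^\lambda$ elements, then some $W_w$ is false at all of them. The learner receives the same answers for the inequivalent targets $\bot$ and $W_w$, so it fails on one of them. □

## 7 Concluding remarks

Over a fixed signature, every concept of $\mathcal{ALC}$, with or without $Q_k$, can be learned exactly from queries in time $2^{O(n/\log n)}$. Under Assumption 6.1, this is optimal, and a logic of [14] is learnable in time $2^{o(n)}$ precisely when it has neither inverse roles nor local reflexivity.

The two halves of the proof explain this division. Without these features, the learner can treat each nesting level separately, and only $O(n/\log n)$ bits about a subtree matter at any level. With either feature, a concept can return to the same element at many levels, and so check a linear number of bits together.

The same lower bound applies, under the same assumption, to nominals and to the universal role $U$, the two extensions left aside in [14]. In the self mode of Lemma 5.4, one can replace $\exists r.\mathsf{Self}$ by $\{a\}\sqcap\exists r.\{a\}$ and let $a$ name the root. Alternatively, one can take $\mathit{All}_T(X)=\forall U.\Box X$.

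Our classification does not cover signatures or number bounds that grow with $n$, targets measured with sharing, or subset and superset queries. It would also be useful to derive the tight lower bounds from a weaker assumption.
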